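# Learning Stealth Attacks on Stationary Gaussian States: A Square-Root Law up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training data needed for a stealth attack is characterized when the attacker knows that the $N$ Gaussian state variables have a Toeplitz covariance matrix. The states are first assumed to be measured directly, at a peak signal-to-noise ratio $s\ge1$. With $K\le c_\eta N$ training samples, every attack, Gaussian or not, is shown to have worst-case ergodic excess cost at least $(1-\eta)\frac N2\log(1+c_\eta s/K^2)$. An explicit attack attains $\frac N2\log(1+CL^7s/K^2)+CNL^3/K$, where $L=\log(3NKs)$. Hence a fixed excess cost per state variable takes $\min\{N,\sqrt s\}$ samples, up to logarithmic factors. For $s\ge N^2$ the Toeplitz structure saves at most a constant factor over the sample covariance attack. The bounds extend to measurement matrices of full column rank, with a gap governed by their condition number.

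**Index Terms:** stealth attacks, minimax lower bounds, Toeplitz covariance matrices, Stein's loss

## 1. Introduction

State estimation in power systems is vulnerable to data injection [1]. The stealth attacks of [2, 3] minimize the sum of the information left to the operator and a divergence that governs detection, and they require the covariance matrix of the states. Sun, Esnaola, Tulino and Poor [4] replace this matrix by a sample covariance matrix and bound the resulting ergodic cost from above. The same attack is treated in [5], and its large-system behavior is obtained in [6]. Attacks built from principal components of limited data are studied in [7]. These works evaluate particular constructions. The experiments in [4] use Toeplitz covariance matrices, a class with only $N$ parameters, but the attack ignores this structure and needs order $N$ samples. It is natural to ask how far that requirement can be lowered.

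Known estimation results suggest a very large saving. Minimax rates in spectral norm for Toeplitz matrices with smooth spectra are derived in [8]. Without smoothness, Eldar, Li, Musco and Musco [9] show that $O(\log^2N)$ samples give an error that is a small fraction of the spectral norm. Pushing the error below the noise level with their bound takes about $s^2$ samples, and they leave relative error measures for ill-conditioned matrices open. For the usual Kullback-Leibler (KL) loss of density estimation, the entropy bound of [10] gives risk $O(N\log(2Ks)/K)$, which is only logarithmic in $s$. The stealth cost, however, has the arguments of the divergence in the opposite order.

In this paper, we show that for this cost the worst-case requirement is $\min\{N,\sqrt s\}$, up to logarithmic factors, when the measurement matrix is well conditioned. To our knowledge, neither the lower nor the upper bound was known. The lower bound uses singular Toeplitz matrices whose range contains the data. Fuhrmann and Miller [11] identified these as the obstacle to the existence of maximum likelihood estimates. We construct a family in which about $N/K$ null directions are each uncertain by a squared error of about $1/K$. Injecting power in these directions is penalized by the factor $s$, which produces the scale $Ns/K^2$.

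## 2. System Model

### 2.1. State Estimation with Stationary States

The measurements without and with an attack are
$$Y=\mathbf HX+Z,\qquad Y_A=\mathbf HX+Z+A,$$
where $\mathbf H\in\mathbb R^{M\times N}$ has full column rank, $Z\sim\mathcal N(0,\sigma^2\mathbf I)$ and $X\sim\mathcal N(0,\mathbf T)$. The vectors $X$, $Z$ and $A$ are independent. The matrix $\mathbf T$ belongs to
$$\mathcal C=\{\mathbf T\text{ real symmetric Toeplitz}:\ 0\preceq\mathbf T\preceq\mathbf I\}.$$

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. A vector $u\in\mathbb R^N$ is identified with the polynomial $\sum_{j<N}u_jz^j$. Its Euclidean norm is $\|u\|$, and $\|u\|_\infty$ is its largest modulus on the unit circle. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2. Information-Theoretic Attacks

The cost in [2, 4] is $I(X;Y_A)+D(P_{Y_A}\|P_Y)=D(P_{XY_A}\|P_XP_Y)$. Conditioning on $X$ and expanding the Gaussian density of $Y$ gives, for any attack distribution,
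$$D(P_{XY_A}\|P_XP_Y)=\tfrac12\operatorname{tr}(\boldsymbol\Sigma_{YY}^{-1}\mathbf H\mathbf T\mathbf H^{\mathsf T})+D(P_{A+Z}\|P_Y),\tag{1}$$
where $\boldsymbol\Sigma_{YY}=\mathbf H\mathbf T\mathbf H^{\mathsf T}+\sigma^2\mathbf I$. The first term is the optimal cost, and it is at most $N/2$. We call the second term the *excess cost*.

## 3. Learning Attack Construction

The attacker knows $\mathbf H$, $\sigma^2$ and $\mathcal C$, and observes $K\ge1$ independent samples $X_1,\dots,X_K$ from $\mathcal N(0,\mathbf T)$. A *learning attack* is any measurable rule that assigns a distribution for $A$ to these samples. As in [4], the cost is computed conditionally on the training data and then averaged. The minimax ergodic excess cost is
$$R_{\mathbf H}(K)=\inf_{\text{attacks}}\ \sup_{\mathbf T\in\mathcal C}\ \mathbb E\,D(P_{A+Z|X_1,\dots,X_K}\|P_Y).$$
Auxiliary randomness may be used in a construction, since averaging over it can only lower the divergence.

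Write $R(K,s)$ for this quantity when $\mathbf H=\mathbf I$ and $\sigma^2=1/s$. If $s_-$ and $s_+$ are the extreme eigenvalues of $\mathbf H^{\mathsf T}\mathbf H/\sigma^2$, then
$$R(K,s_-)\le R_{\mathbf H}(K)\le R(K,s_+).\tag{2}$$
Both inequalities follow from data processing. For the first, apply the pseudoinverse of $\mathbf H$ and add noise with covariance $\mathbf I/s_--\sigma^2(\mathbf H^{\mathsf T}\mathbf H)^{-1}$. For the second, multiply by $\mathbf H$ and add noise with covariance $\sigma^2\mathbf I-\mathbf H\mathbf H^{\mathsf T}/s_+$. In Sections 4 and 5 we therefore take
$$\mathbf H=\mathbf I,\qquad s\ge1,\qquad\delta=1/s,\qquad\boldsymbol\Sigma=\mathbf T+\delta\mathbf I.$$

Let $\phi(x)=x-1-\log x$. Stein's loss [12] is $\ell(\boldsymbol\Gamma,\boldsymbol\Sigma)=\sum_i\phi(\lambda_i)$, where $\lambda_i$ are the eigenvalues of $\boldsymbol\Sigma^{-1}\boldsymbol\Gamma$. If the excess cost is finite, then $A+Z$ has a finite conditional second moment matrix $\boldsymbol\Gamma$. The maximum entropy property of Gaussian distributions gives
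$$D(P_{A+Z|X_1,\dots,X_K}\|P_Y)\ge\tfrac12\ell(\boldsymbol\Gamma,\boldsymbol\Sigma),\tag{3}$$
with equality for centered Gaussian attacks. We use $\phi(x)\ge x/2-1$ for $x>0$, and $\phi(x)\le(x-1)^2$ for $x\ge1/2$.

Restricting $\mathcal C$ to positive definite matrices, as in [4], does not change $R(K,s)$. Indeed, the attacker can convert the samples to covariance $(1-h)\mathbf T+h\mathbf I$. An attack with cost at most $R'$ on the restricted class then has cost at most $R'+O(hs(R'+N))$ on $\mathcal C$, and $h>0$ is arbitrary.

## 4. Lower Bound for Ergodic Attack Performance

### 4.1. Auxiliary Results on Toeplitz Matrices

Fix an integer $1\le m\le N/2$ and set $n=N-m$. Let $\mathcal V$ be the space of real polynomials $b=\sum_{j=1}^{n-1}b_jz^j$ with $b_j=b_{n-j}$. For $b\in\mathcal V$ define
$$q=1+z^n-b,\qquad q_t=z^tq\quad(0\le t<m).$$

**Lemma 1.** *For each $b\in\mathcal V$ with $\|b\|_\infty\le1/10$ there is a matrix $\mathbf T(b)\in\mathcal C$ whose kernel is spanned by $q_0,\dots,q_{m-1}$ and whose nonzero eigenvalues are at least $1/6$. Its leading $n\times n$ block $\mathbf T_n$ satisfies*
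$$D\big(\mathcal N(0,\mathbf T_n)\,\|\,\mathcal N(0,\mathbf I/3)\big)\le n\|b\|^2/2.$$

*Proof.* The function $e^{-in\omega/2}q(e^{i\omega})$ is real and within $1/10$ of $2\cos(n\omega/2)$. It alternates in sign at the points $2\pi j/n$, $0\le j\le n$. Hence $q$ has $n$ distinct roots $\zeta_1,\dots,\zeta_n$ on the unit circle, and they are closed under conjugation. Put $t_j=\frac1n\sum_l\zeta_l^j$ and $\mathbf T(b)=\frac13[t_{|i-j|}]$. Since $u^{\mathsf T}\mathbf T(b)u=\frac1{3n}\sum_l|u(\zeta_l)|^2$, this matrix is positive semidefinite and has the stated kernel.

Let $g=-\log(1-b)=\sum_{j\ge1}g_jz^j$, so that $|g|\le\frac{10}9|b|$ on the circle. Near zero, $-\log q=\sum_{j\ge1}nt_jz^j/j$. Since $q\equiv1-b$ modulo $z^n$, it follows that
$$t_j=(j/n)\,g_j\qquad(1\le j<n).$$
Thus $3\mathbf T_n-\mathbf I$ is the Toeplitz matrix with symbol $h-F_n*h$, where $h=2\operatorname{Re}g$ and $F_n$ is the Fejér kernel with coefficients $(1-|j|/n)_+$. Consequently
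$$\|3\mathbf T_n-\mathbf I\|\le2\|h\|_\infty\le\tfrac49,\qquad\|3\mathbf T_n-\mathbf I\|_F^2=2\sum_{j<n}(n-j)\frac{j^2}{n^2}g_j^2\le n\|b\|^2.$$
These two bounds give the bound on the divergence.

The eigenvalues of $\mathbf T_n$ lie in $[1/6,1/2]$. By interlacing, the $n$ nonzero eigenvalues of $\mathbf T(b)$ are at least $1/6$. Finally, $\|\mathbf T(b)\|$ is at most the sum of the norms of its two diagonal blocks of orders $n$ and $m\le n$. This sum is at most $1$. ∎

The next lemma shows that the attacker cannot find a large subspace that is almost orthogonal to the kernel. Let $0<a\le1/800$ and $v=a/(KN)$. Let $\gamma$ be the Gaussian distribution $\mathcal N(0,v\mathbf I)$ on $\mathcal V$. Under the measure $\mathbb P$, draw $b$ from $\gamma$ conditioned on $\Omega=\{\|b\|_\infty\le1/10\}$, and then draw the training data from $\mathcal N(0,\mathbf T(b))$.

**Lemma 2.** *Suppose that $k\le N$ and $16N/k\le m\le k/(8K)$. For any orthogonal projection $\mathbf P$ of rank $k$ computed from the training data,*
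$$\mathbb P\Big[\sum_{t<m}\|\mathbf Pq_t\|^2\le\frac{mvk}{25}\Big]\le\frac{C(aN+1)}k.$$

*Proof.* We compare $\mathbb P$ with a measure under which the posterior of $b$ is exactly Gaussian. Under $\mathbb P$, every sample $x$ satisfies
$$x_{t+n}=-x_t+\sum_{j=1}^{n-1}b_jx_{t+j}\qquad(0\le t<m).\tag{4}$$
Under $\mathbb Q$, draw $b$ from $\gamma$, draw the first $n$ coordinates of each sample independently from $\mathcal N(0,\mathbf I/3)$, and complete the samples by (4).

*Divergence between the two measures.* By Bernstein's inequality for polynomials, $\|b\|_\infty$ is at most twice the maximum of $|b|$ over $7n$ equally spaced points of the circle. Under $\gamma$, each value $e^{-in\omega/2}b(e^{i\omega})$ is a real centered Gaussian variable with variance at most $nv\le a$. Its modulus is therefore at most $1/20$ with probability at least $1-400a$. Šidák's inequality [13] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\gamma(\Omega)\ge(1-400a)^{7n}$.

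Conditioning on $\Omega$ truncates the radius of $b$ from above in every direction, so $\mathbb E_{\mathbb P}\|b\|^2\le Nv=a/K$. The chain rule and Lemma 1 give
$$D(\mathbb P\|\mathbb Q)\le-\log\gamma(\Omega)+\tfrac{Kn}2\,\mathbb E_{\mathbb P}\|b\|^2\le CaN.\tag{5}$$

*Posterior under $\mathbb Q$.* Reveal the first $n$ coordinates of all samples, which are independent of $b$. Then reveal the remaining coordinates in order. By (4), each one discloses a linear functional of $b$ whose coefficients are already known. Given the data, $b$ is therefore Gaussian with covariance $v\mathbf P_0$, where $\mathbf P_0$ projects onto a subspace of $\mathcal V$ of codimension at most $mK$.

*Effect of the shifts.* Consider the contraction $\mathcal Lb=m^{-1/2}(\mathbf Pz^tb)_{t<m}$ on $\mathcal V$. The orthogonal projection onto $z^t\mathcal V$ is $(\mathbf D_t+\mathbf J_t)/2$. Here $\mathbf D_t$ keeps the coordinates $t+1,\dots,t+n-1$, while $\mathbf J_t$ reverses them and discards the others. We have $\operatorname{tr}(\mathbf P\mathbf D_t)\ge k-m-1\ge3k/4$. The matrices $\mathbf J_t$ occupy different antidiagonals, and so
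$$\Big|\operatorname{tr}\Big(\mathbf P\sum_t\mathbf J_t\Big)\Big|\le\sqrt k\sqrt{mN}\le mk/4.$$
It follows that $\|\mathcal L\|_F^2\ge k/4$, and hence $\|\mathcal L\mathbf P_0\|_F^2\ge k/4-mK\ge k/8$.

*Conclusion.* Let $\xi=(mv)^{-1}\sum_t\|\mathbf Pq_t\|^2$. Under $\mathbb Q$ and given the data, $\xi$ is distributed as $\|y+\mathcal L\mathbf P_0G\|^2$, with $y$ fixed and $G$ standard Gaussian. The eigenvalues of $\mathbf P_0\mathcal L^{\mathsf T}\mathcal L\mathbf P_0$ lie in $[0,1]$, where $1+x\ge2^x$. Thus
$$\mathbb E_{\mathbb Q}[e^{-\xi/2}\mid\text{data}]\le\det(\mathbf I+\mathbf P_0\mathcal L^{\mathsf T}\mathcal L\mathbf P_0)^{-1/2}\le2^{-k/16}.$$
The event $\mathcal F=\{\xi\le k/25\}$ then has $\mathbb Q(\mathcal F)\le e^{k/50}2^{-k/16}\le e^{-k/50}$. Data processing gives $\mathbb P(\mathcal F)\log(1/\mathbb Q(\mathcal F))\le D(\mathbb P\|\mathbb Q)+\log2$, and (5) completes the proof. ∎

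We also need the parametric rate, which follows from a standard hypercube argument.

**Lemma 3.** *For all $N,K\ge1$ and $s\ge1$, it holds that $R(K,s)\ge cN/K$.*

*Proof.* Symmetric circulant matrices are Toeplitz and are diagonal in the real Fourier basis. They have $\lfloor N/2\rfloor+1$ free eigenvalues, each of multiplicity at most two. Draw these independently and uniformly from $\{1/2,(1+h)/2\}$, where $h=1/(2\sqrt K)$. In the Fourier basis, Hadamard's inequality gives $\ell(\boldsymbol\Gamma,\boldsymbol\Sigma)\ge\sum_j\phi(\Gamma_{jj}/\Sigma_{jj})$.

Fix all free eigenvalues but one. The two possible laws of the data have divergence at most $K\phi(1+h)\le1/8$, and hence total variation distance at most $1/4$. The two values $y_0<y_1$ of the corresponding $\Sigma_{jj}$ have ratio at least $1+h/3$. For every $y>0$,
$$\phi(y/y_0)+\phi(y/y_1)\ge\log\frac{(y_0+y_1)^2}{4y_0y_1}\ge ch^2.$$
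Each free eigenvalue therefore contributes at least $c/K$ to the Bayes risk. ∎

### 4.2. Main Result

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $\eta\in(0,1)$, $s\ge1$ and $1\le K\le c\eta^2N$,*
$$R(K,s)\ge(1-\eta)\,\frac N2\log\Big(1+\frac{c\eta^4s}{K^2}\Big).$$

*Proof.* It suffices to treat $\eta\le1/4$ and obtain the factor $1-C\eta$, because $\eta$ can then be rescaled. Take
$$k=\lceil\eta N\rceil,\qquad m=\lfloor k/(8K)\rfloor,\qquad a=c\eta^2.$$
For small $c$, Lemma 2 applies and its probability bound is at most $\eta$. Moreover $k/(16K)\le m\le\eta N/K$.

Fix an attack with finite Bayes risk under $\mathbb P$, and let $\boldsymbol\Gamma$ be as in (3). Let $r$ be the $k$-th largest eigenvalue of $\boldsymbol\Gamma$, and let $\mathbf P$ project onto $k$ leading eigenvectors. Then $\boldsymbol\Gamma\succeq r\mathbf P$.

Let the subscripts $0$ and $1$ denote compression to $\ker\mathbf T(b)$ and to its orthogonal complement. The matrix $\boldsymbol\Sigma$ is block diagonal, with $\boldsymbol\Sigma_0=\delta\mathbf I$ and $\boldsymbol\Sigma_1\succeq\mathbf I/6$. Fischer's inequality $\det\boldsymbol\Gamma\le\det\boldsymbol\Gamma_0\det\boldsymbol\Gamma_1$ gives
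$$\ell(\boldsymbol\Gamma,\boldsymbol\Sigma)\ge\ell(\boldsymbol\Gamma_0,\delta\mathbf I)+\ell(\boldsymbol\Gamma_1,\boldsymbol\Sigma_1).$$

The first term penalizes large values of $r$. Since $\|q\|_\infty^2\le5$, the matrix $\sum_tq_tq_t^{\mathsf T}$ is at most five times the projection onto the kernel. By Lemma 2, with probability at least $1-\eta$,
$$\ell(\boldsymbol\Gamma_0,\delta\mathbf I)\ge\frac s2\operatorname{tr}\boldsymbol\Gamma_0-m\ge\frac{sr}{10}\sum_t\|\mathbf Pq_t\|^2-m\ge\frac{c\eta^4Nsr}{K^2}-m.\tag{6}$$

The second term penalizes small values of $r$. By interlacing, at least $n-k+1\ge(1-2\eta)N$ eigenvalues of $\boldsymbol\Sigma_1^{-1}\boldsymbol\Gamma_1$ are at most $6r$. With $u=\min\{1,6r\}$, this gives
$$\ell(\boldsymbol\Gamma_1,\boldsymbol\Sigma_1)\ge(1-2\eta)N\phi(u).\tag{7}$$

Add (6) and (7), and use $\min_{u>0}\{xu+\phi(u)\}=\log(1+x)$. Since the loss is nonnegative on the remaining event, we obtain
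$$2R(K,s)\ge(1-3\eta)N\log\Big(1+\frac{c\eta^4s}{K^2}\Big)-\frac{\eta N}K.$$
By Lemma 3, $\eta N/K\le C\eta R(K,s)$. Moving this term to the left completes the proof. ∎

## 5. Upper Bound for Ergodic Attack Performance

This section constructs an attack that nearly attains Theorem 1. Throughout, $L=\log(3NKs)$.

### 5.1. Auxiliary Results in Random Matrix Theory

Let $\mathbf B$ be an $N\times N$ positive definite real Toeplitz matrix with condition number at most $\kappa$. Let $\psi_0,\dots,\psi_{N-1}$, with $\deg\psi_j=j$, be orthonormal for $\langle u,w\rangle=u^{\mathsf T}\mathbf Bw$. For $\deg u\le N-m$, let $\mathbf G_m(u)$ be the Gram matrix of the shifts $u,zu,\dots,z^{m-1}u$ in this inner product. The first lemma bounds the total correlation between shifts, with only a logarithmic dependence on $\kappa$.

**Lemma 4.** *For $1\le m\le N$ and $\mathcal J\subseteq\{0,\dots,N-m\}$,*
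$$\Big\|\sum_{j\in\mathcal J}\mathbf G_m(\psi_j)\Big\|\le C\big(|\mathcal J|+m\log(2\kappa N)\big).$$

*Proof.* The case $m=1$ is immediate, so let $m\ge2$. By the Carathéodory–Toeplitz theorem, the inner product is that of $L^2(\mu)$ for a positive measure $\mu$ on the circle. Let $r^2=1-1/m$ and $|\alpha|=r$. The Poisson kernel is
$$P_\alpha(z)=\frac{1-r^2}{|z-\alpha|^2}=1+2\operatorname{Re}\frac\alpha{z-\alpha}.$$

Let $\rho_j$ be the component of $(z-\alpha)^{-1}$ orthogonal in $L^2(\mu)$ to the complex polynomials of degree less than $j$. Put $d_j=\|\rho_j\|_\mu^2$, so that $|\langle\rho_j,\psi_j\rangle|^2=d_j-d_{j+1}$. Clearly $d_0\le4m^2\lambda_{\max}(\mathbf B)$. Also $\rho_{N-1}=p/(z-\alpha)$ for a polynomial $p$ with $\deg p<N$ and $p(\alpha)=1$. Cauchy–Schwarz gives $\|p\|^2\ge1/m$, and hence $d_{N-1}\ge\lambda_{\min}(\mathbf B)/(4m)$.

The function $f=\psi_j/(z-\alpha)$ equals $\psi_j(\alpha)\rho_j$ plus a polynomial of degree less than $j$. Therefore, for $j\le N-2$,
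$$|\langle f,\psi_j\rangle|^2=|\psi_j(\alpha)|^2(d_j-d_{j+1})\le\|f\|_\mu^2\log\frac{d_j}{d_{j+1}}.$$
Let $y_j=\int P_\alpha|\psi_j|^2d\mu=\|f\|_\mu^2/m$. The second expression for $P_\alpha$ gives $y_j\le1+2\sqrt{my_j\log(d_j/d_{j+1})}$, and so $y_j\le2+4m\log(d_j/d_{j+1})$. The logarithms are nonnegative and telescope. Thus the measure $d\chi=\sum_{j\in\mathcal J}|\psi_j|^2d\mu$ satisfies
$$\int P_\alpha\,d\chi\le2|\mathcal J|+4m\log(16\kappa m^3)\qquad(|\alpha|=r).\tag{8}$$

Now let $\deg u<m$ and $\tilde u(z)=u(z/r)$, so that $\|\tilde u\|^2\le e\|u\|^2$. For $|\zeta|=1$, subharmonicity gives $|u(\zeta)|^2\le\int P_{r\zeta}(z)|\tilde u(z)|^2\frac{|dz|}{2\pi}$. Integrate against $\chi$ and use $P_{r\zeta}(z)=P_{rz}(\zeta)$. This bounds $\int|u|^2d\chi$ by $e\|u\|^2$ times the right side of (8). That integral is the quadratic form of the matrix in the lemma. ∎

**Lemma 5.** *Let $\mathbf E_1,\dots,\mathbf E_N$ be a Frobenius-orthonormal basis of the space $\{\mathbf B^{-1/2}\mathbf U\mathbf B^{-1/2}:\mathbf U\text{ symmetric Toeplitz}\}$. Then $\|\sum_l\mathbf E_l^2\|\le C\kappa\log^2(2\kappa N)$.*

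*Proof.* Define the quadratic form
$$\mathcal Q(w)=\sum_l\|\mathbf E_l\mathbf B^{1/2}w\|^2=\sum_j\sum_l\big(\psi_j^{\mathsf T}\mathbf B^{1/2}\mathbf E_l\mathbf B^{1/2}w\big)^2.$$
Suppose that $j$ and $\deg w$ are at most $N-m$. Since $\mathbf B^{1/2}\mathbf E_l\mathbf B^{1/2}$ is Toeplitz, shifting both vectors leaves the bilinear form unchanged. Averaging over $m$ shifts and applying Bessel's inequality bounds the inner sum by
$$\Big\|\frac1m\sum_{t<m}\mathbf B^{1/2}(z^t\psi_j)(z^tw)^{\mathsf T}\mathbf B^{1/2}\Big\|_F^2=\frac1{m^2}\operatorname{tr}\big(\mathbf G_m(\psi_j)\mathbf G_m(w)\big).$$

First let $\deg w<N/2$. For each $m\in\{1,2,4,\dots\}$ with $m\le N/2$, apply this bound to the group of indices with $2m\le N-j<4m$. By Lemma 4 and $\operatorname{tr}\mathbf G_m(w)=m\langle w,w\rangle$, the group contributes at most $C\log(2\kappa N)\langle w,w\rangle$. The remaining index $j=N-1$ contributes at most $\langle w,w\rangle$. Hence $\mathcal Q(w)\le C\log^2(2\kappa N)\langle w,w\rangle$.

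Reversal of the coordinates commutes with every symmetric Toeplitz matrix. The same bound therefore holds when $w$ is supported on the second half of the coordinates. Splitting a general $w$ into its two halves gives
$$\mathcal Q(w)\le C\log^2(2\kappa N)\lambda_{\max}(\mathbf B)\|w\|^2\le C\kappa\log^2(2\kappa N)\|\mathbf B^{1/2}w\|^2.\qquad∎$$

The next lemma is an instance of the standard method of iterating a noncommutative Khintchine inequality [14].

**Lemma 6.** *Let $\mathcal A(\mathbf U)=\sum_{j,k=1}^NU_{jk}\mathbf A_{jk}$, where $\mathbf A_{jk}=\mathbf A_{kj}$ are symmetric matrices of order at most $N$. Suppose that $\sum_{j,k}\mathbf A_{jk}^2$ and the block matrix $\mathbf A=[\mathbf A_{jk}]$ both have norm at most $\nu$. Let $\mathbf S=\frac1{K'}\sum_iG_iG_i^{\mathsf T}$ for $K'$ independent vectors $G_i\sim\mathcal N(0,\boldsymbol\Lambda)$ with $\boldsymbol\Lambda\preceq\mathbf I$. If $CL^2\nu\le K'\le K$, then $\|\mathcal A(\mathbf S-\boldsymbol\Lambda)\|\le1/12$ with probability at least $1-e^{-3L}$.*

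*Proof.* For a centered Gaussian $d_1\times d_2$ matrix $\mathbf F$, let $v(\mathbf F)=\max\{\|\mathbb E\mathbf F\mathbf F^{\mathsf T}\|,\|\mathbb E\mathbf F^{\mathsf T}\mathbf F\|\}$. Then $\Pr[\|\mathbf F\|\ge t]\le(d_1+d_2)e^{-t^2/(2v(\mathbf F))}$ by [15, Theorem 1.5]. With $p=3L$, this implies
$$(\mathbb E\|\mathbf F\|^p)^{1/p}\le C\sqrt{Lv(\mathbf F)}\qquad\text{when }d_1+d_2\le e^p.\tag{9}$$

If $G'$ is an independent copy of $G$, then $GG^{\mathsf T}-G'G'^{\mathsf T}=UV^{\mathsf T}+VU^{\mathsf T}$ for the independent vectors $U,V=(G\pm G')/\sqrt2$. By Jensen's inequality, the $p$-th moment of $\|\mathcal A(\mathbf S-\boldsymbol\Lambda)\|$ is at most that of $\frac2{K'}\|\sum_{i,j,k}U_{ij}V_{ik}\mathbf A_{jk}\|$. A second use of Jensen's inequality lets us take all $U_{ij},V_{ik}$ independent and standard Gaussian.

Let $\mathbf F$ be the vertical stack, over $(i,j)$, of the matrices $\sum_kV_{ik}\mathbf A_{jk}$. Given $V$, the triple sum is a Gaussian matrix with variance parameter $\|\mathbf F\|^2$. Also
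$$\mathbb E\mathbf F^{\mathsf T}\mathbf F=K'\sum_{j,k}\mathbf A_{jk}^2,\qquad\mathbb E\mathbf F\mathbf F^{\mathsf T}=\mathbf I\otimes\mathbf A^2,$$
so $v(\mathbf F)\le K'\nu$. Applying (9) twice bounds the $L^p$ norm of $\|\mathcal A(\mathbf S-\boldsymbol\Lambda)\|$ by $CL\sqrt{\nu/K'}$. Markov's inequality completes the proof. ∎

### 5.2. Main Result

The construction combines three known devices: reweighted least squares for linear covariance structures [16], preconditioning along a halving sequence of regularizers [17], and spatial smoothing [18].

**Theorem 2.** *There is an absolute constant $C$ such that, for all $N,K\ge1$ and $s\ge1$,*
$$R(K,s)\le\frac N2\log\Big(1+\frac{CL^7s}{K^2}\Big)+\frac{CNL^3}K,\qquad L=\log(3NKs).$$
*The bound is attained by a Gaussian attack whose covariance is computed from the data and auxiliary noise by $O(L)$ least squares fits and one semidefinite program.*

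*Proof.* Let $C_1$ be a large absolute constant. If $K<C_1L^3$, the attack $A=0$ suffices, since its excess cost is at most $\frac N2\log(1+s)$. Otherwise, use a separate set of $\lfloor K/3\rfloor$ samples in each of Steps 1–3. By adding noise, the attacker can turn a training sample into a sample of $\mathcal N(0,\mathbf T+h\mathbf I)$ for any $h>0$.

*Step 1: an upper envelope.* Let $\tau=\min\{1,\max\{\delta,C_1L^5/K\}\}$. For $0\le j\le\lceil\log_2(1/\tau)\rceil$, put $\boldsymbol\Sigma^{(j)}=\mathbf T+\max\{\tau,2^{-j}\}\mathbf I$. We construct Toeplitz matrices with $\boldsymbol\Sigma^{(j)}\preceq\mathbf B_j\preceq2\boldsymbol\Sigma^{(j)}$, starting from $\mathbf B_0=2\mathbf I$. There are at most $2L$ stages, and the samples are divided equally among them.

Suppose that $\mathbf B=\mathbf B_{j-1}$ has the required property. Then $\boldsymbol\Sigma^{(j)}\preceq\mathbf B\preceq4\boldsymbol\Sigma^{(j)}$, and $\mathbf B$ has condition number at most $4/\tau$. Let $\mathcal A(\mathbf U)=\sum_l\operatorname{tr}(\mathbf E_l\mathbf U)\mathbf E_l$ be the projection onto the space in Lemma 5. For this map,
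$$\sum_{i,k}\mathbf A_{ik}^2=\sum_l\mathbf E_l^2,\qquad\pm\mathbf A=\pm\sum_l\mathbf E_l\otimes\mathbf E_l\preceq\tfrac12\sum_l(\mathbf E_l^2\otimes\mathbf I+\mathbf I\otimes\mathbf E_l^2).$$
Lemma 6 thus applies with $\nu=CL^2/\tau$, and the choice of $\tau$ provides enough samples.

Form a fresh sample covariance matrix $\mathbf S$ with mean $\boldsymbol\Sigma^{(j)}$, and set
$$\mathbf B_j=\tfrac32\,\mathbf B^{1/2}\mathcal A(\mathbf B^{-1/2}\mathbf S\mathbf B^{-1/2})\mathbf B^{1/2}.$$
Except with probability $e^{-3L}$, we have $\pm(\frac23\mathbf B_j-\boldsymbol\Sigma^{(j)})\preceq\mathbf B/12\preceq\boldsymbol\Sigma^{(j)}/3$, which continues the induction. If all stages succeed, the last matrix $\mathbf B_*$ satisfies
$$\boldsymbol\Sigma\preceq\mathbf B_*\preceq2(\mathbf T+\tau\mathbf I)\preceq2\tau s\,\boldsymbol\Sigma.\tag{10}$$

*Step 2: a weight for a large block.* Let $m=\lceil C_1NL^2/K\rceil\le N$ and $n=N-m+1$. Write $[\mathbf U]_n$ for the leading $n\times n$ block of $\mathbf U$. Form a sample covariance matrix with mean $\boldsymbol\Sigma$, and let $\mathbf W$ be the average of its $m$ contiguous principal blocks of order $n$. We claim that, except with probability $e^{-3L}$,
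$$\tfrac12[\boldsymbol\Sigma]_n\preceq\mathbf W\preceq2[\boldsymbol\Sigma]_n.\tag{11}$$

Take the polynomials $\psi_j$ associated with $\boldsymbol\Sigma$. Let $\mathbf O_t$ have rows $(z^t\psi_j)^{\mathsf T}\boldsymbol\Sigma^{1/2}$ for $j<n$, so that $\mathbf O_t\mathbf O_t^{\mathsf T}=\mathbf I$. In the basis $(\psi_j)_{j<n}$, the matrix $\mathbf W$ is the image of a white sample covariance matrix under $\mathcal A(\mathbf U)=\frac1m\sum_{t<m}\mathbf O_t\mathbf U\mathbf O_t^{\mathsf T}$. By Lemma 4, the Gram matrix $[\operatorname{tr}(\mathbf O_t\mathbf O_{t'}^{\mathsf T})]_{t,t'}$ has norm $\beta\le C(N+mL)$.

For this map, $\mathbf A_{jk}$ is the symmetric part of $\mathbf Y_{jk}=\frac1m\sum_t\mathbf O_te_je_k^{\mathsf T}\mathbf O_t^{\mathsf T}$, where $e_j$ are the coordinate vectors. Since $\mathbf Y_{jk}^{\mathsf T}=\mathbf Y_{kj}$,
$$\sum_{j,k}\mathbf A_{jk}^2\preceq\sum_{j,k}\mathbf Y_{jk}\mathbf Y_{jk}^{\mathsf T}=\frac1{m^2}\sum_{t,t'}\operatorname{tr}(\mathbf O_t\mathbf O_{t'}^{\mathsf T})\,\mathbf O_t\mathbf O_{t'}^{\mathsf T}\preceq\frac\beta m\mathbf I.$$
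The block matrix $[\mathbf Y_{jk}]_{j,k}=\frac1m\sum_t\operatorname{vec}(\mathbf O_t)\operatorname{vec}(\mathbf O_t)^{\mathsf T}$ has norm $\beta/m$. The block matrix $[\mathbf Y_{kj}]_{j,k}$ is an average of compressions of the permutation matrix $[e_ke_j^{\mathsf T}]_{j,k}$, so its norm is at most $1$. Lemma 6 therefore applies with $\nu=C(N/m+L)$. There are enough samples because $L^2(N/m+L)\le2K/C_1$, and (11) follows.

*Step 3: the fit.* Form a new sample covariance matrix $\mathbf S$ with mean $\boldsymbol\Sigma$. Let $\hat{\boldsymbol\Sigma}$ minimize
$$\big\|\mathbf W^{-1/2}[\mathbf U-\mathbf S]_n\mathbf W^{-1/2}\big\|_F$$
over symmetric Toeplitz $\mathbf U$ with $\delta\mathbf I\preceq\mathbf U\preceq2\mathbf I$ and $\mathbf U\preceq\mathbf B_*$. If any step is undefined or infeasible, set $\hat{\boldsymbol\Sigma}=\delta\mathbf I$.

Let $\mathcal E$ be the event that Steps 1 and 2 succeed. Its complement has probability at most $(2L+1)e^{-3L}\le1/(Ks)$. On $\mathcal E$, the matrix $\boldsymbol\Sigma$ is feasible. The fit is a Euclidean projection onto a convex subset of an $n$-dimensional space of matrices. Its error is thus at most the norm of the projection of $\mathbf W^{-1/2}[\mathbf S-\boldsymbol\Sigma]_n\mathbf W^{-1/2}$ onto that space. By (11) and the independence of $\mathbf S$, each of the $n$ coordinates of this projection has mean zero and variance at most $C/K$. Using (11) once more, the eigenvalues $\lambda_i'$ of $[\boldsymbol\Sigma]_n^{-1}[\hat{\boldsymbol\Sigma}]_n$ satisfy
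$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i(\lambda_i'-1)^2\Big]\le CN/K.$$

Let $\lambda_i$ be the eigenvalues of $\boldsymbol\Sigma^{-1}\hat{\boldsymbol\Sigma}$, and put $\Delta=\sum_i\min\{1,(\lambda_i-1)^2\}$. In decreasing order, the eigenvalues interlace as $\lambda_i\ge\lambda_i'\ge\lambda_{i+m-1}$. Hence $\Delta\le2(m-1)+\sum_i(\lambda_i'-1)^2$. Together with (10), this gives
$$\mathbb E[\mathbf 1_{\mathcal E}\Delta]\le\frac{CNL^2}K,\qquad\frac1{2s}\le\lambda_i\le2\tau s\ \text{ on }\mathcal E.\tag{12}$$

*Step 4: the attack.* Let $x=L^7s/K^2$ and $\theta=1/(1+x)$. Draw $A\sim\mathcal N(0,\theta(\hat{\boldsymbol\Sigma}-\delta\mathbf I))$. Then $\theta\hat{\boldsymbol\Sigma}\preceq\boldsymbol\Gamma\preceq\theta\hat{\boldsymbol\Sigma}+(1-\theta)\boldsymbol\Sigma$. Bounding the determinant from below and the trace from above gives
$$\ell(\boldsymbol\Gamma,\boldsymbol\Sigma)\le N\log\frac1\theta+\theta\sum_i\phi(\lambda_i)+(1-\theta)\sum_i\log\frac1{\lambda_i}.$$
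On $\mathcal E$, treat separately the eigenvalues below $1/2$, in $[1/2,2]$, and above $2$. The range in (12) yields
$$\sum_i\phi(\lambda_i)\le C(\tau s+L)\Delta,\qquad\sum_i\log\frac1{\lambda_i}\le N+4L\Delta.$$
Outside $\mathcal E$, both $\boldsymbol\Gamma$ and $\boldsymbol\Sigma$ lie between $\delta\mathbf I$ and $2\mathbf I$, so $\ell(\boldsymbol\Gamma,\boldsymbol\Sigma)\le2Ns$. Since $\tau s\le1+C_1L^5s/K$, we conclude that
$$\mathbb E\,\ell(\boldsymbol\Gamma,\boldsymbol\Sigma)\le N\log(1+x)+\frac{CNx}{1+x}+\frac{CNL^3}K.$$
Convexity of the exponential gives $(1+x)e^{Cx/(1+x)}\le1+e^Cx$. The theorem follows from equality in (3). ∎

## 6. Learning Requirements

The optimal cost in (1) is at most $N/2$, so the natural target is a small excess cost per state variable. Let $K_\epsilon$ be the least $K\ge1$ with $R_{\mathbf H}(K)\le\epsilon N$.

**Theorem 3.** *Let $\mathbf H$ have full column rank and suppose that $s_-\ge1$. For every $\epsilon>0$ there are positive constants $c_\epsilon,C_\epsilon$, depending only on $\epsilon$, such that*
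$$c_\epsilon\min\{N,\sqrt{s_-}\}\le K_\epsilon\le C_\epsilon\min\{N,\sqrt{s_+}\,\log^{7/2}(2N)\}.$$

*Proof.* By (2) and Theorem 1 with $\eta=1/2$, either $K_\epsilon\ge cN$ or $\log(1+cs_-/K_\epsilon^2)\le4\epsilon$. This gives the lower bound.

Next consider the sample covariance attack of [4], normalized by $1/K$. Let $p=\operatorname{rank}\mathbf T$, and let $\mathbf W_p$ be a $p\times p$ Wishart matrix with $K$ degrees of freedom and mean $\mathbf I$. For $K>N+1$, data processing bounds the ergodic excess cost by
$$-\tfrac12\mathbb E\log\det\mathbf W_p\le\tfrac12\big(\mathbb E\operatorname{tr}\mathbf W_p^{-1}-p\big)\le\frac{N(N+1)}{2(K-N-1)}.$$
Hence $K_\epsilon\le C_\epsilon N$, which settles the case $s_+>N^2$.

If $s_+\le N^2$, take $K=\lceil C_\epsilon\sqrt{s_+}\log^{7/2}(2N)\rceil$. Then $L\le C(1+\log C_\epsilon)\log(2N)$, and the bound of Theorem 2 is at most $\epsilon N$ once $C_\epsilon$ is large. ∎

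For comparison, let $\mathbf H=\mathbf T=\mathbf I$. The covariance of the attack in [4] has rank at most $K$, so its excess cost is at least $\frac12(N-K)\phi(1/(1+s))$. For $\epsilon\le1/25$ it therefore needs $K\ge N/2$ at every $s\ge1$. With directly measured states, the Toeplitz structure thus reduces the worst-case requirement by the factor $N/\sqrt s$, up to logarithms, when $s\le N^2$. When $s\ge N^2$, no attack improves on it by more than a constant factor.

The results have the following limits.

- The lower bound is a worst case over $\mathcal C$. It does not apply to an attacker who knows that $\mathbf T$ lies in the one-parameter family $[\rho^{|i-j|}]$ simulated in [4].
- The upper bound uses the peak signal-to-noise ratio, whereas [4] reports the average ratio. The lower bound is insensitive to this choice, since the matrices used in its proof have diagonal entries between $1/3$ and $1$.
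- The two sides of Theorem 3 differ by at most a constant times $\log^{7/2}(2N)$ times the condition number of $\mathbf H$. We have not determined the exact dependence on either factor.

## References

[1] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," in *Proc. ACM CCS*, 2009.

[2] K. Sun, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Information-theoretic attacks in the smart grid," arXiv:1708.07810, 2017.

[3] K. Sun, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Stealth attacks on the smart grid," arXiv:1808.04184, 2018.

[4] K. Sun, I. Esnaola, A. M. Tulino, and H. V. Poor, "Learning requirements for stealth attacks," arXiv:1902.08222, 2019.

[5] I. Esnaola, S. M. Perlaza, and K. Sun, "Data-injection attacks," arXiv:2102.01925, 2021.

[6] K. Sun, I. Esnaola, A. M. Tulino, and H. V. Poor, "Asymptotic learning requirements for stealth attacks on linearized state estimation," *IEEE Trans. Smart Grid*, 2023.

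[7] S. Lakshminarayana, A. Kammoun, M. Debbah, and H. V. Poor, "Data-driven false data injection attacks against power grids: A random matrix approach," arXiv:2002.02519, 2020.

[8] T. T. Cai, Z. Ren, and H. H. Zhou, "Optimal rates of convergence for estimating Toeplitz covariance matrices," *Probab. Theory Related Fields*, 2013.

[9] Y. C. Eldar, J. Li, C. Musco, and C. Musco, "Sample efficient Toeplitz covariance estimation," arXiv:1905.05643, 2019.

[10] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[11] D. R. Fuhrmann and M. I. Miller, "On the existence of positive-definite maximum-likelihood estimates of structured covariance matrices," *IEEE Trans. Inf. Theory*, 1988.

[12] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. Fourth Berkeley Symp.*, 1961.

[13] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

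[14] U. Haagerup and G. Pisier, "Bounded linear operators between C\*-algebras," *Duke Math. J.*, 1993.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[16] T. W. Anderson, "Asymptotically efficient estimation of covariance matrices with linear structure," *Ann. Statist.*, 1973.

[17] M. Li, G. L. Miller, and R. Peng, "Iterative row sampling," in *Proc. IEEE FOCS*, 2013.

[18] T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, 1985.
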